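# Stacking Congruent Disks in Symbol Maps: Polyhedra and a Tight Bound on the Visible Border

Claude

*Autonomous unpublished manuscript*

A symbol map displays data by opaque disks at prescribed locations, and its legibility depends on the order in which the disks are stacked. For $n$ distinct unit disks, the total length of border that can always be kept visible was known to lie between $\Omega(n^{1/2})$ and $O(n^{2/3})$. We prove that it is $\Theta(n^{2/3})$. In fact, for every fixed $\varepsilon>0$, some order gives all but $\varepsilon n$ of the unit disks a visible arc of length $\Omega(n^{-1/3})$. For $0<\delta\le\pi/2$, the number of unit disks that can always be given visible length $\delta$ is $\Theta(\min\{n,\sqrt{n/\delta^3}\})$. The proofs rest on a polyhedral property of congruent disks: on the northern halves of the borders, nonnegativity and clique inequalities describe the stacking polytope completely. Dilworth's theorem turns a poor optimum into a small family of chains, which a crossing inequality rules out. The same property gives a polynomial-time 2-approximation for maximizing the visible border of congruent disks.

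*Keywords:* computational geometry; symbol maps; visible perimeter; perfect graphs; crossing numbers

## 1. Introduction

A proportional symbol map represents each data point by an opaque disk whose size encodes a measured quantity. When disks overlap, the reader must recognize each one from the part of its border that remains exposed. Cabello et al. (2010) therefore proposed choosing the stacking order so as to maximize either the smallest visible border length of a disk (the *max-min* problem) or the sum of these lengths (the *max-total* problem). They solved the first problem in polynomial time. For the second, Kunigami et al. (2014) developed integer linear programming (ILP) models, strengthened them with facet-defining inequalities, and solved real instances to optimality.

How much border can a good order be relied on to show? Let $v(n)$ be the infimum of the max-total optimum over all sets of $n$ distinct unit disks. Cabello, Haverkort, van Kreveld, and Speckmann observed that the theorem of Erdős and Szekeres (1935) gives $v(n)=\Omega(n^{1/2})$, and they asked in 2011 whether $v(n)=\Omega(n)$. Nivasch et al. (2014), who record this history, used a tiny square grid to show that $v(n)=O(n^{2/3})$. They proved a matching lower bound for *dense* sets of centers, in which the ratio of the largest to the smallest distance is $O(n^{1/2})$. For arbitrary centers, they left open whether the bound $\Omega(n^{1/2})$ can be improved at all. We know of no later improvement.

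This paper closes that gap. For sets of distinct unit disks, we (i) prove that $v(n)=\Theta(n^{2/3})$, with an order that shares the visible border among almost all disks; (ii) determine, up to a constant factor, how many disks can always be given a prescribed visible length $\delta\le\pi/2$; (iii) describe the projection of the polytope of Kunigami et al. (2014) onto the northern arcs; and (iv) obtain a 2-approximation for the max-total problem and show that their clique inequalities reduce the worst-case integrality gap from $\Theta(n^{1/3})$ to at most 2.

The closest precedent for (iii) comes from revealed preference theory, where half-planes play the role of disks. Rose (1958) showed that, with two goods, every minimal preference cycle has length two. Boodaghians and Vetta (2015) showed that the graph formed by these two-cycles is perfect. Propositions 1 and 2 below are counterparts of those results for congruent disks, which need not have a common point. Our count of crossings follows the method of Székely (1997) and resembles the use of convex chains by Dey (1998).

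Terminology is fixed in §2, and the ILP model is recalled in §3. The polyhedral results appear in §4, the tight bounds in §5, and the algorithmic consequences in §6. Open questions are listed in §7. All proofs are in the supplement that follows the references.

## 2. Problem Description and Terminology

Unless stated otherwise, $S$ is a set of $n$ distinct closed disks of radius 1. We identify a disk with its center $p$ and write $D(p)$ for the region it covers. A *stacking drawing* is given by a linear order of $S$ from top to bottom. The words *above* and *below* always refer to this order. A point on the border of $p$ is *visible* if it is not interior to any disk above $p$. We write $\mathrm{OPT}(S)$ for the largest total visible length, so that $v(n)=\inf_{|S|=n}\mathrm{OPT}(S)$.

Let $v(n,\delta)$ be the largest integer such that every set of $n$ distinct unit disks has a stacking drawing in which at least $v(n,\delta)$ disks each have visible length at least $\delta$.

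The points where borders meet cut the borders into *arcs*. Following Kunigami et al. (2014), we use this notation:

- $R\equiv$ set of all arcs.
- $l_r\equiv$ length of arc $r$.
- $d_r\equiv$ disk on whose border $r$ lies.
- $S_r^I\equiv$ set of disks whose interiors contain $r$, endpoints excepted.

Let $u(\alpha)=(\cos\alpha,\sin\alpha)$. A *mark* of disk $p$ is a point $p+u(\alpha)$ that lies on no other border, and $\alpha$ is its *angle*. The mark is *northern* if $0<\alpha<\pi$. A mark $z$ of $p$ and a mark $z'$ of $q$ *conflict* if $z$ is interior to $D(q)$ and $z'$ is interior to $D(p)$. No stacking drawing shows two conflicting marks.

Running times refer to the real RAM model, with angles and arc lengths available at unit cost.

## 3. An ILP Model

In the second model of Kunigami et al. (2014), the binary variable $x_r$ may equal 1 only if arc $r$ is visible, and the binary variable $w_{pq}$ indicates that $p$ is above $q$. The model maximizes $\sum_{r\in R}l_rx_r$ subject to

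$$w_{pq}+w_{qp}\le1,\quad \forall\text{ distinct }p,q\in S,\tag{1}$$

$$x_r\le w_{d_rq},\quad \forall\, r\in R,\ q\in S_r^I,\tag{2}$$

$$w_{pq}+w_{qs}-w_{ps}\le1,\quad \forall\text{ distinct }p,q,s\in S.\tag{3}$$

Let $P$ be the convex hull of its binary solutions. In the *linear relaxation*, all variables range over $[0,1]$.

Let $G_R$ be the graph on $R$ in which $r$ and $r'$ are adjacent when $d_r\in S_{r'}^I$ and $d_{r'}\in S_r^I$. Every clique $K$ of $G_R$ gives a valid inequality

$$\sum_{r\in K}x_r\le1.\tag{4}$$

Kunigami et al. (2014) introduced these inequalities and studied the facets they define.

## 4. Polyhedral Results

Northern marks of congruent disks have two useful properties. First, conflict is transitive when the marks are ordered by angle.

**Proposition 1.** *Let $z_1,z_2,z_3$ be northern marks with angles $\alpha_1<\alpha_2<\alpha_3$. If $z_2$ conflicts with both $z_1$ and $z_3$, then $z_1$ conflicts with $z_3$.*

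Second, conflicting pairs are the only obstacle to simultaneous visibility.

**Proposition 2.** *If $M$ is a finite or infinite set of northern marks, no two of which conflict, then some stacking drawing shows every mark of $M$.*

Let $R^+$ be the set of arcs that contain a northern mark. Recall that a *comparability graph* is a graph whose edges are the comparable pairs of a partial order.

**Proposition 3.** *For congruent disks, $G_R[R^+]$ is a comparability graph. The projection of $P$ onto the variables $x_r$, $r\in R^+$, is described by $x\ge0$ and the inequalities (4) for the cliques $K\subseteq R^+$.*

## 5. Tight Bounds on the Visible Border

The results of §4 provide a duality: if little border can be shown, then the northern half-borders can be covered by few cliques. We apply a discrete version of this duality and show that such a cover cannot be too small.

### 5.1. A Partial Order on Windows

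Fix an integer $k\ge1$. Rotate the plane so that no segment joining two centers is perpendicular to any of the vectors $u(j\pi/k)$, $0\le j\le k$. For $p\in S$ and $1\le j\le k$, the *window* $(p,j)$ is the curve
$$\{p+u(\alpha):(j-1)\pi/k<\alpha<j\pi/k\}.$$
For $i\le j$, define the convex cone
$$C(i,j)=\{0\}\cup\{\lambda\,u(\nu-\pi/2):\lambda>0,\ (i-1)\pi/k<\nu<j\pi/k\},$$
and write
$$(p,i)\preceq(q,j)\quad\text{if } i\le j\text{ and }q-p\in C(i,j).$$

**Proposition 4.** *The relation $\preceq$ is a partial order. The windows of an antichain belong to different disks, and some stacking drawing shows all of them.*

Let $\omega_k$ be the maximum size of an antichain. Thus $\omega_k$ disks can simultaneously show length $\pi/k$ each.

### 5.2. Counting Crossings

A partition of the windows into few chains produces a graph on the centers with many edges. The usual crossing lemma is not enough to rule this out, because two chains can cross each other many times at small angles. We therefore count only crossings between edges whose slopes lie in different intervals.

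A straight-line graph is in *general position* if its vertices have distinct abscissas, no three vertices are collinear, and no three edges share an interior point.

**Proposition 5.** *Let $G$ be a simple straight-line graph in general position with $n$ vertices and $e$ edges. Fix pairwise disjoint intervals that cover the slopes of its edges, and color each edge by the interval containing its slope. Suppose that, in each color, every vertex is the left endpoint of at most $\Delta$ edges and the right endpoint of at most $\Delta$ edges, where $\Delta\ge1$. Then the number $X$ of crossings between edges of different colors satisfies*
$$X\ge8\Delta^2e-192\Delta^3n.$$

With $m$ colors, two chains produce fewer than $2m$ such crossings. This leads to the central estimate.

**Proposition 6.** *If $k=m\Delta$ for integers $m\ge32$ and $\Delta\ge1$, then*
$$\omega_k\ge\min\left\{\left(1-\frac{32}{m}\right)n,\ \ 8\sqrt{\frac{n\Delta^3}{m}}\right\}.$$

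### 5.3. Main Results

**Theorem 1.** *Let $S$ be any set of $n$ distinct unit disks.*

*(a) $\mathrm{OPT}(S)\ge\frac{\pi}{256}n^{2/3}$. Consequently, $v(n)=\Theta(n^{2/3})$.*

*(b) For every $0<\varepsilon<1$, there is a stacking drawing in which at least $(1-\varepsilon)n$ disks each show a connected piece of border of length at least $\frac1{40}\varepsilon^{4/3}n^{-1/3}$.*

*Drawings attaining these bounds can be found in time polynomial in $n$ and, for (b), in $1/\varepsilon$.*

Some disks must be excepted in (b). If the centers form a sufficiently small regular $n$-gon, the bottom disk of any drawing shows only $O(1/n)$ of border.

We can also determine the full tradeoff between the number of disks shown and the length that each one shows.

**Theorem 2.** *For all $n\ge1$ and $0<\delta\le\pi/2$,*
$$v(n,\delta)=\Theta\left(\min\left\{n,\sqrt{n/\delta^3}\right\}\right),$$
*where the implied constants are absolute.*

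For constant $\delta$, this is the Erdős–Szekeres bound. For $\delta=n^{-1/3}$, it has the order of Theorem 1.

Maps often have limited overlap. Nivasch et al. (2014, Theorem 6) proved that the worst-case optimum for $n$ unit disks, at most $c\le n$ of which share a point, is $\Theta(v(c)\,n/c)$. By Theorem 1, this equals $\Theta(n/c^{1/3})$.

## 6. Approximation and Integrality Gaps

Proposition 3 also gives a guarantee for each individual instance. It extends to maps whose symbols come in a limited number of sizes.

**Proposition 7.** *Let $S$ be a set of distinct disks with $t$ different radii, and let $U$ be the optimal value of the linear relaxation strengthened by (4). A stacking drawing with visible length at least $U/(2t)\ge\mathrm{OPT}(S)/(2t)$ can be found in polynomial time. In particular, the max-total problem for congruent disks has a 2-approximation.*

The *integrality gap* of a relaxation is the ratio of its optimal value to $\mathrm{OPT}(S)$.

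**Proposition 8.** *Over sets of $n$ distinct unit disks, the worst-case integrality gap of the linear relaxation of (1)–(3) is $\Theta(n^{1/3})$. After (4) is added, it is at most 2.*

## 7. Conclusions

Up to a constant factor, no arrangement of unit disks is harder to display than a tiny square grid. The proof uses the same cliques that strengthen the ILP model: on one half of each border they give an exact dual description, and plane geometry limits how economical a dual solution can be.

Our arguments use equality of the radii, and we do not obtain a tight worst-case bound for disks of arbitrary sizes. We also leave open whether the factor 2 for congruent disks can be improved to $1+\varepsilon$.

---

# Supplement: Proofs

## A.1. Introduction

We use the following published results.

- A finite partial order whose largest antichain has size $\omega$ can be partitioned into $\omega$ chains (Dilworth 1950).
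- Comparability graphs are perfect, and a maximum-weight stable set in such a graph can be found in polynomial time by network flows (see Möhring 1985).
- The stable set polytope of a perfect graph is described by nonnegativity and clique inequalities (Chvátal 1975).
- $v(n)=O(n^{2/3})$ (Nivasch et al. 2014, Theorem 5).

We also need two elementary facts about unit disks.

**Fact 1.** For $p\ne q$, the point $p+u(\alpha)$ is interior to $D(q)$ if and only if
$$\langle u(\alpha),q-p\rangle>|q-p|^2/2.\tag{5}$$
This follows by expanding $|p+u(\alpha)-q|^2<1$. Hence the set $I(p,q)$ of such angles, taken modulo $2\pi$, is either empty or an open interval of length less than $\pi$ centered at the direction of $q-p$. Moreover, $I(q,p)=I(p,q)+\pi$.

**Fact 2.** Suppose the borders of two distinct unit disks meet in two points $y$ and $y'$. Then every unit disk $D$ that contains $y$ and $y'$ contains the intersection of the two disks.

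Indeed, for each of the two borders, $D$ either contains it or meets it in a circular arc of length less than $\pi$. In both cases, $D$ contains the shorter part of that border between $y$ and $y'$. These two parts bound the intersection, and $D$ is convex.

## A.2. Polyhedral Results

**Proof of Proposition 1.** Write $u_i=u(\alpha_i)$ and $z_i=p_i+u_i$, and translate so that $p_2=0$. Because $z_2$ and $z_3$ conflict, Fact 1 shows that $I(p_2,p_3)$ contains both $\alpha_2$ and $\alpha_3-\pi$. This interval is shorter than $\pi$, and $0<\alpha_2-(\alpha_3-\pi)<\pi$. It therefore contains all of $[\alpha_3-\pi,\alpha_2]$, and in particular $\alpha_1$. Thus $u_1,u_2\in D(p_3)$.

The borders of $D(0)$ and $D(u_1+u_2)$ meet at $u_1$ and $u_2$. By Fact 2,
$$D(0)\cap D(u_1+u_2)\subseteq D(p_3).$$
Because $z_1$ and $z_2$ conflict, we have
$$|z_1|<1\quad\text{and}\quad|z_1-(u_1+u_2)|=|p_1-z_2|<1.$$
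Hence $z_1$ is interior to $D(p_3)$.

Reflection in a vertical line keeps the marks northern and reverses the order of their angles. The same argument therefore shows that $z_3$ is interior to $D(p_1)$. □

**Proof of Proposition 2.** Form a directed graph on $S$ with an edge $p\to q$ whenever some mark of $p$ in $M$ is interior to $D(q)$. If this graph is acyclic, a topological order, read from top to bottom, shows all of $M$.

Suppose otherwise, and let $p_1\to p_2\to\dots\to p_h\to p_1$ be a shortest cycle, with indices modulo $h$. Since no two marks of $M$ conflict, $h\ge3$. Choose $z_i=p_i+u(\alpha_i)\in M$ interior to $D(p_{i+1})$. A shortest cycle has no chord, and a mark lies on only one border. Therefore
$$|z_i-p_j|\le1\quad\text{if and only if}\quad j\in\{i,i+1\}.\tag{6}$$

*The closed polygon $p_1p_2\cdots p_h$ is simple.* Suppose the sides $p_ip_{i+1}$ and $p_jp_{j+1}$ have no common endpoint. By (6), both endpoints of the first are strictly closer to $z_i$ than to $z_j$, and the reverse holds for the second. The perpendicular bisector of $z_iz_j$ thus separates the two sides. If consecutive sides $p_{i-1}p_i$ and $p_ip_{i+1}$ overlapped, then convexity would give $p_{i-1}\in D(z_i)$ or $p_{i+1}\in D(z_{i-1})$, contrary to (6).

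*The polygon is oriented counterclockwise.* Let $p_j$ be a vertex with the largest abscissa. Let $\varphi^-,\varphi^+\in[\pi/2,3\pi/2]$ be the directions from $p_j$ to $p_{j-1}$ and to $p_{j+1}$, respectively. By Fact 1,
$$I(p_j,p_{j-1})=(a^-,b^-)\quad\text{and}\quad I(p_j,p_{j+1})=(a^+,b^+)$$
are subintervals of $(0,2\pi)$ with midpoints $\varphi^-$ and $\varphi^+$.

The first interval contains $\alpha_{j-1}+\pi>\pi$. By (6), it does not contain $\alpha_j<\pi$, so $\alpha_j\le a^-$. The second interval contains $\alpha_j$. Hence $a^+<a^-$.

If $\varphi^+\ge\varphi^-$, then $b^+=2\varphi^+-a^+>2\varphi^--a^-=b^-$. In that case $D(p_{j+1})$ contains both points where the borders of $p_{j-1}$ and $p_j$ meet. By Fact 2 it contains $z_{j-1}$, contrary to (6). Therefore $\varphi^+<\varphi^-$.

The horizontal ray to the right of $p_j$ is outside the polygon. Near $p_j$, the interior of the polygon is therefore the sector from $\varphi^+$ to $\varphi^-$, which lies to the left of the outgoing side. This proves that the orientation is counterclockwise.

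Finally, reflect the configuration in a vertical line. The marks remain northern and (6) still holds, so the reflected polygon is also counterclockwise. This is impossible, since a reflection reverses orientation. □

**Proof of Proposition 3.** Choose a northern mark $z_r$ on each $r\in R^+$. Two arcs $r,r'\in R^+$ are adjacent exactly when $z_r$ and $z_{r'}$ conflict. By (5), conflicting marks have different angles. Orient each edge from the smaller angle to the larger. By Proposition 1 this orientation is transitive, so $G_R[R^+]$ is a comparability graph.

By (1) and (2), every binary solution projects to the incidence vector of a stable set. Conversely, let $T\subseteq R^+$ be stable. Proposition 2 gives an order that shows $z_r$ for every $r\in T$. In this order, $d_r$ is above every disk of $S_r^I$. Taking $w$ from the order and $x$ to be the incidence vector of $T$ satisfies (1)–(3).

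The projection of $P$ is therefore the stable set polytope of a perfect graph, and Chvátal's theorem gives the stated description. □

## A.3. Tight Bounds on the Visible Border

**Proof of Proposition 4.** The relation is reflexive because $0\in C(i,i)$. It is antisymmetric because every nonzero vector of $C(i,j)$ has positive abscissa. It is transitive because $C(i,j)+C(j,l)\subseteq C(i,l)$ for $i\le j\le l$. Any two windows of the same disk are comparable, so an antichain contains at most one of them.

Suppose that marks $p+u(\alpha)$ and $q+u(\beta)$, lying in windows $(p,i)$ and $(q,j)$, conflict. By (5),
$$\langle u(\alpha),q-p\rangle>0>\langle u(\beta),q-p\rangle.$$
Thus $\alpha\ne\beta$, and by symmetry we may assume $\alpha<\beta$, so that $i\le j$. For some $\nu\in(\alpha,\beta)$, the vector $q-p$ is perpendicular to $u(\nu)$, that is, $q-p=\lambda u(\nu-\pi/2)$. Since $\langle u(\alpha),u(\nu-\pi/2)\rangle=\sin(\nu-\alpha)>0$, we have $\lambda>0$. Hence $(p,i)\preceq(q,j)$.

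It follows that no two marks in the windows of an antichain conflict. By Proposition 2, one drawing shows all these marks. They make up all but finitely many points of each window. The visible part of a border is closed, so the windows are entirely visible. □

**Proof of Proposition 5.** We first show that
$$X\ge e-3n\quad\text{when }\Delta=1.\tag{7}$$

From the left endpoint of each edge, trace a curve to the right along that edge. Whenever the curve reaches a crossing with another edge of the same color, let it continue to the right along the other edge. Stop on reaching a vertex.

This produces $e$ curves, each monotone in the horizontal direction, which together use every piece of every edge once. At a crossing of two edges of the same color, one curve uses the two higher pieces and another uses the two lower pieces. These curves only touch, and we pull them slightly apart. The crossings that remain are exactly the $X$ crossings between different colors.

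Before this adjustment, all pieces of a curve have slopes in one interval. The segment joining the ends of the curve therefore has its slope in that interval too. Consequently, curves of different colors join different pairs of vertices. Curves of the same color have different left ends, because $\Delta=1$. The curves thus form a drawing of a simple graph with $e$ edges and $X$ crossings. Deleting one curve per crossing leaves a simple planar graph, which has at most $3n$ edges. This proves (7).

For general $\Delta$, we use the standard sampling argument for the crossing lemma (see Aigner and Ziegler 2018). Keep each vertex independently with probability $\rho=1/(4\Delta)$. Call two edges *rivals* if they have the same color and share their left endpoint or share their right endpoint. Keep an edge if both its endpoints are kept and none of its rivals has both endpoints kept. The resulting graph satisfies the hypothesis of (7).

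An edge has fewer than $2\Delta$ rivals, and each rival has an endpoint outside that edge. The edge is therefore kept with probability at least $\rho^2(1-2\Delta\rho)=\rho^2/2$. A crossing involves four distinct vertices, so it is kept with probability at most $\rho^4$. Taking expectations in (7) gives
$$\rho^4X\ge\rho^2e/2-3\rho n.$$
Division by $\rho^4$ completes the proof. □

**Proof of Proposition 6.** Write $\omega=\omega_k$, and assume $\omega<(1-32/m)n$, since otherwise there is nothing to prove.

By the choice of rotation, a sufficiently small perturbation of the centers does not change $\preceq$. We may therefore assume that the complete straight-line graph on the centers is in general position. By Dilworth's theorem, partition the $nk$ windows into $\omega$ chains, and list each chain in increasing order. Along a chain, neither the window index nor the abscissa of the center ever decreases.

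*The graph.* Whenever two consecutive elements $(p,j)$ and $(q,j)$ of a chain have the same index, draw the segment $pq$ and call it an edge of *type* $j$. Its left-to-right vector lies in $C(j,j)\setminus\{0\}$, so edges of different types are different segments. Each window lies in exactly one chain. Hence each center is the left endpoint of at most one edge of each type and the right endpoint of at most one.

Within a chain, the elements with index $j$ are consecutive. There are $n$ such elements in all, so there are at least $n-\omega$ edges of type $j$. The total number of edges satisfies
$$e\ge k(n-\omega)\ge32\Delta n.$$

For $1\le s\le m$, give color $s$ to the types $(s-1)\Delta+1,\dots,s\Delta$, and put $C_s=C((s-1)\Delta+1,s\Delta)$. The cones $C_s$ correspond to pairwise disjoint intervals of slopes. Proposition 5 applies and gives
$$X\ge256\Delta^3n-192\Delta^3n=64\Delta^3n.\tag{8}$$

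*An upper bound on $X$.* In a chain $\Gamma$, the elements whose index has color $s$ are consecutive. Join their centers in order to obtain a polygonal path $\Gamma_s$, which may be empty or a single point. This path contains every edge of color $s$ contributed by $\Gamma$. Each of its steps lies in $C_s$. Hence the left-to-right vector between any two points of $\Gamma_s$ also lies in $C_s$.

It follows that, for chains $\Gamma,\Gamma'$ and colors $s\ne s'$, the paths $\Gamma_s$ and $\Gamma'_{s'}$ have at most one common point. Two common points would give a nonzero vector in $C_s\cap C_{s'}$.

The open intervals of abscissas spanned by $\Gamma_1,\dots,\Gamma_m$ are pairwise disjoint, and edges from the same chain never cross. An edge of $\Gamma_s$ can cross an edge of $\Gamma'_{s'}$ only if the corresponding open intervals meet. Two families of at most $m$ disjoint intervals have at most $2m-1$ intersecting pairs. Each pair of chains therefore contributes at most $2m-1$ to $X$, and
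$$X\le(2m-1)\binom{\omega}{2}\le m\omega^2.\tag{9}$$

Combining (8) and (9) gives $\omega\ge8\sqrt{n\Delta^3/m}$. □

**Proof of Theorem 1.** (a) Take $m=64$ and $\Delta=\lceil n^{1/3}\rceil\le2n^{1/3}$. Proposition 6 gives $\omega_k\ge n/2$. By Proposition 4,
$$\mathrm{OPT}(S)\ge\frac n2\cdot\frac{\pi}{64\Delta}\ge\frac{\pi}{256}n^{2/3}.$$
The matching upper bound on $v(n)$ is that of Nivasch et al. (2014).

(b) Take $m=\lceil32/\varepsilon\rceil\le33/\varepsilon$ and $\Delta=\lceil(mn)^{1/3}/4\rceil\le(mn)^{1/3}$. Then $8\sqrt{n\Delta^3/m}\ge n$, so $\omega_k\ge(1-\varepsilon)n$. Each window has length
$$\frac{\pi}{m\Delta}\ge\frac{\pi}{33^{4/3}}\,\varepsilon^{4/3}n^{-1/3}\ge\frac1{40}\,\varepsilon^{4/3}n^{-1/3},$$
and Proposition 4 gives the drawing.

In both cases, a maximum antichain among the $nk$ windows can be found in polynomial time. The drawing is then obtained by topologically sorting the directed graph in the proof of Proposition 2. □

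**Proof of Theorem 2.** *Lower bound.* If $\delta\le\pi/64$, take $m=64$ and $\Delta=\lfloor\pi/(64\delta)\rfloor\ge\pi/(128\delta)$. Windows then have length at least $\delta$. Propositions 4 and 6 give
$$v(n,\delta)\ge\min\{n/2,\sqrt{n\Delta^3}\},$$
which has the required order.

If $\pi/64<\delta\le\pi/2$, we use the observation mentioned in §1. By the Erdős–Szekeres theorem, at least $\sqrt n$ centers form a sequence that is monotone in both coordinates. Stacking these disks at the top, in that sequence, shows a quarter of each of their borders by (5).

*Upper bound.* The bound $v(n,\delta)\le n$ is trivial. For the other bound, we use a tiny grid, as Nivasch et al. (2014) did. Let $N=\lceil\sqrt n\rceil$, let $Q$ be any $n$-point subset of $\{1,\dots,N\}^2$, and place the centers at $\eta p$ for $p\in Q$, with $\eta>0$.

*Step 1: passing to directions.* For a given order, let
$$T_p=\{u:|u|=1,\ \langle u,q-p\rangle\le0\text{ for all }q\text{ above }p\}.$$
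By (5), the set of directions in which the border of disk $p$ is visible decreases to $T_p$ as $\eta\downarrow0$. There are finitely many orders. We can therefore fix $\eta$ so small that, in every order, visible length at least $\delta$ forces $T_p$ to have length at least $\delta/2$.

The set $T_p$ is the intersection of a closed convex cone with the unit circle. It therefore meets each of the eight octants in a connected set, and one of these sets has length at least $\delta/16$. By the symmetries of the grid, at the cost of a factor 8, it suffices to count the points $p$ for which this happens in the octant of directions $(-\theta,1)$, $0\le\theta\le1$. For such a point, the corresponding interval of values of $\theta$ also has length at least $\delta/16$.

Let $k=\lceil32/\delta\rceil$. Call a pair $(p,j)$, with $p\in Q$ and $1\le j\le k$, *good* if $T_p$ contains the direction of $(-\theta,1)$ for every $\theta\in[(j-1)/k,j/k]$. Every point being counted belongs to a good pair.

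Suppose that $i\le j$, that $q$ is to the right of $p$, and that the slope of $pq$ lies in $((i-1)/k,j/k)$. Then
$$(p,i)\text{ and }(q,j)\text{ are not both good.}\tag{10}$$
Indeed, if $(p,i)$ is good, the value $\theta=(i-1)/k$ shows that $q$ is not above $p$. If $(q,j)$ is good, the value $\theta=j/k$ shows that $p$ is not above $q$.

*Step 2: small denominators.* Let $a_j/b_j$ be a fraction with smallest positive denominator in $((j-1)/k,j/k)$. We claim that
$$B=\sum_{j=1}^kb_j=O(k^{3/2}).$$
This estimate goes back to Kruyswijk and Meijer (1977), and we include a proof.

Let $h\ge1$ be an integer, suppose $b_j>h$, and let $\mu_j$ be the midpoint of the $j$-th interval. Dirichlet's approximation theorem gives integers $1\le b\le h$ and $0\le a\le b$ with $|\mu_j-a/b|<1/(bh)$. The fraction $a/b$ lies outside the interval, so $1/(2k)<1/(bh)$, that is, $b<2k/h$.

Each such fraction is within $1/(bh)$ of at most $2k/(bh)+1\le4k/(bh)$ midpoints, and each $b$ admits at most $2b$ numerators. Summing over $b<2k/h$ shows that at most $16k^2/h^2$ indices $j$ have $b_j>h$. Hence
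$$B\le k+\sum_{h\ge1}\min\{k,16k^2/h^2\}=O(k^{3/2}).$$

*Step 3: covering by lattice paths.* If $B>N$, the number of points being counted is at most $N^2<NB$. Otherwise, let $s=\lfloor N/B\rfloor\ge N/(2B)$. Starting at the origin, take $s$ steps $(b_1,a_1)$, then $s$ steps $(b_2,a_2)$, and so on. Label the starting point of each step with the index of that step. The resulting path lies in $[0,N]^2$.

If a point labeled $i$ precedes a point labeled $j$, their difference is a nonempty sum of steps with indices between $i$ and $j$. Its slope therefore lies in $((i-1)/k,j/k)$. By (10), every translate of the labeled path contains at most one good pair.

Consider the $4N^2$ translates by vectors in $\{1-N,\dots,N\}^2$. Each good pair $(p,j)$ occurs in exactly $s$ of them, one for each point labeled $j$. The number of good pairs is thus at most $4N^2/s\le8NB$.

In either case, the count is $O(NB)=O(\sqrt n\,k^{3/2})=O(\sqrt{n/\delta^3})$. □

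## A.4. Approximation and Integrality Gaps

**Proof of Proposition 7.** For each radius, form two classes from the arcs on disks of that radius: those that meet the open northern half of their border, and those that meet the open southern half. These $2t$ classes cover $R$.

Fix one class, and choose on each of its arcs a point of the appropriate half-border that lies on no other border. After scaling and, if necessary, rotating by $\pi$, Propositions 1 and 2 apply to these points and the disks of this radius. As in the proof of Proposition 3, the class induces a comparability graph in $G_R$. Moreover, every stable set of the class can be made visible, provided that the disks of all other radii are placed at the bottom.

Compute a stable set of maximum total length in each class, and let $L$ be the largest of the $2t$ values. Topological sorting gives a drawing with visible length at least $L$.

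Now let $x$ satisfy the relaxation strengthened by (4). By Chvátal's theorem, its restriction to each class is a convex combination of incidence vectors of stable sets. Each class therefore contributes at most $L$ to $\sum_r l_rx_r$. Hence $\mathrm{OPT}(S)\le U\le2tL$. □

**Proof of Proposition 8.** Setting every variable to $1/2$ satisfies (1)–(3), and $\sum_rl_r=2\pi n$. The value of the linear relaxation thus lies between $\pi n$ and $2\pi n$ on every instance. Its worst-case integrality gap lies between $\pi n/v(n)$ and $2\pi n/v(n)$, which is $\Theta(n^{1/3})$ by Theorem 1. The second claim is the case $t=1$ of Proposition 7. □
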